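# An Ancestral Proof of the Weibull and Fréchet Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The log partition function of a discrete graphical model can be bounded by adding Gumbel noise to its unary potentials and maximizing. Balog, Tripuraneni, Ghahramani and Weller (2017) extended this bound to a one-parameter family, using Weibull and Fréchet identities, a clamping inequality and induction on the number of variables. We prove the whole family by evaluating the perturbed potential at a single configuration, the ancestral sample generated by the same noise. Its value is exactly the log partition function plus a sum of independent Gumbel variables. The resulting pointwise inequality does not involve the parameter and implies all the bounds at once. We also give short proofs of the accompanying clamping, sampling, lower bound and entropy results.

## 1. Introduction

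We consider the problem of bounding the normalizing constant of a distribution on a finite product space $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$. A potential $\phi:\mathcal X\to[-\infty,\infty)$, not identically $-\infty$, determines the *partition function* $Z=\sum_{\mathbf x}e^{\phi(\mathbf x)}$ and the *Gibbs distribution* $p(\mathbf x)=e^{\phi(\mathbf x)}/Z$.

*Perturb-and-MAP* methods replace this sum by random maximization problems. Attach an independent mean-zero Gumbel variable $\gamma_i(y)$ to each coordinate $i$ and state $y\in\mathcal X_i$, and put

$$
U:=\max_{\mathbf x\in\mathcal X}\Big\{\phi(\mathbf x)+\sum_{i=1}^n\gamma_i(x_i)\Big\}.
$$

The main theoretical result of Balog et al. (2017, Proposition 4) is that, for every $\alpha\in(-1,0)\cup(0,\infty)$,

$$
\ln Z\;\le\;\mathcal U(\alpha):=n\frac{\ln\Gamma(1+\alpha)}{\alpha}+nc-\frac1\alpha\ln\mathbb E\big[e^{-\alpha U}\big],
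\tag{1}
$$

where $c$ is the Euler–Mascheroni constant. These are the *Weibull* ($\alpha>0$) and *Fréchet* ($\alpha<0$) bounds. They say that a maximum is large, so it suffices to exhibit one good configuration.

This note contributes the following:

1. A direct proof of (1), for all $\alpha$ and $\phi$, through a stronger pointwise inequality (Section 3.1).
2. Short derivations of the clamping lemma, the sequential sampler and the lower bounds of Balog et al. None of these is needed for (1) (Sections 3.2–3.4).
3. A proof of their entropy theorem that uses neither convex duality nor differentiation (Section 4).

**Background and Related work.** Papandreou and Yuille (2011) introduced perturb-and-MAP sampling for discrete models. Hazan and Jaakkola (2012) proved $\ln Z\le\mathbb E[U]$, the limiting case $\alpha=0$ of (1). They wrote $\ln Z$ as an alternating sequence of expectations and maximizations, then moved the expectations outside; see also Hazan et al. (2016). Earlier, Barvinok and Samorodnitsky (2007) had treated counting on the Boolean cube with logistic weights, by an induction inspired by Talagrand. Hazan et al. (2013) gave the sequential sampler and the lower bounds for $\alpha=0$. For general $\alpha$, the only earlier proof of (1) that we know is that of Balog et al.

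The configuration we use is familiar. It is the optimal strategy in Hazan and Jaakkola's alternating formula, and in the counting case its selection rule is the threshold in Barvinok and Samorodnitsky's induction. These two arguments are the closest to ours, but both follow only expected values. Ancestral Gumbel-max sampling is also standard for autoregressive models (see, e.g., Kim et al., 2026), and analyses of Gumbel watermarks use the fact that the winning value at each step has a fixed law (Fernandez et al., 2023). The step we have not seen elsewhere is to compare the sum of these winning values with $U$ before taking any expectation.

## 2. The Gumbel Trick and Exponential Averages

This section recalls two standard facts, with their proofs.

**Notation.** We write $\mathrm{Gumbel}(-c)$ for the mean-zero law with distribution function $F(t)=\exp(-e^{-t-c})$. We abbreviate $\gamma_i=(\gamma_i(y))_{y\in\mathcal X_i}$ and $\mathbf x_{<i}=(x_1,\dots,x_{i-1})$. We set $\ln0=-\infty$ and break ties in maximizations by a fixed order.

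### 2.1 The Gumbel Trick

Let $h$ be a potential on a finite set, and let the $\gamma(y)$ be i.i.d. $\mathrm{Gumbel}(-c)$. Since $\prod_yF(t-h(y))=F\big(t-\ln\sum_ye^{h(y)}\big)$, we have

$$
\max_y\{h(y)+\gamma(y)\}-\ln\sum_ye^{h(y)}\;\sim\;\mathrm{Gumbel}(-c).
\tag{2}
$$

### 2.2 Exponential Averages

For $\alpha>-1$, define

$$
M_\alpha(Y):=-\frac1\alpha\ln\mathbb E\big[e^{-\alpha Y}\big]\quad(\alpha\ne0),
\qquad M_0(Y):=\mathbb E[Y].
$$

This average fixes constants and is *additive* over independent summands. It is also *monotone*, because $t\mapsto e^{-\alpha t}$ and its inverse are either both increasing or both decreasing.

If $\gamma\sim\mathrm{Gumbel}(-c)$, then $e^{-\gamma-c}$ is a unit-rate exponential variable, whose $\alpha$-th moment is $\Gamma(1+\alpha)$. Hence

$$
m_\alpha:=M_\alpha(\gamma)=-c-\frac{\ln\Gamma(1+\alpha)}{\alpha}\quad(\alpha\neq0),
\qquad m_0=0.
$$

In this notation $\mathcal U(\alpha)=M_\alpha(U)-nm_\alpha$, a formula we also use at $\alpha=0$.

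All real-valued variables $Y$ below have finite $M_\alpha(Y)$. Indeed, at each outcome $Y$ equals one of finitely many variables of the form "constant plus a sum of independent Gumbels". So $|Y|$ and $e^{-\alpha Y}$ are bounded by finite sums of integrable variables.

## 3. Low-rank Perturbations

### 3.1 Upper Bounds on the Partition Function

**Theorem 1.** *There are i.i.d. $\mathrm{Gumbel}(-c)$ variables $G_1,\dots,G_n$, determined by the perturbations, such that*

$$
U\;\ge\;\ln Z+G_1+\cdots+G_n.
\tag{3}
$$

*Consequently $\ln Z\le\mathcal U(\alpha)$ for every $\alpha>-1$.*

*Proof.* For $i=1,\dots,n$ in turn, let

$$
G_i:=\max_{y\in\mathcal X_i}\big\{\ln p(y\mid\mathbf X_{<i})+\gamma_i(y)\big\},
$$

and let $X_i$ be the maximizer. Here $p(\cdot\mid\mathbf x_{<i})$ is the conditional law of coordinate $i$ under $p$. A maximizer has positive conditional probability, so the next step is always defined.

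Given $\gamma_1,\dots,\gamma_{i-1}$, the variables $\mathbf X_{<i}$ and $G_1,\dots,G_{i-1}$ are fixed, and $G_i\sim\mathrm{Gumbel}(-c)$ by (2), because conditional probabilities sum to one. Thus the $G_i$ are i.i.d. By the chain rule,

$$
\ln Z+\sum_iG_i
=\ln Z+\ln p(\mathbf X)+\sum_i\gamma_i(X_i)
=\phi(\mathbf X)+\sum_i\gamma_i(X_i)\le U.
$$

Applying $M_\alpha$ gives $\ln Z+nm_\alpha\le M_\alpha(U)$. ∎

This completes the proof of (1). The conditional probabilities appear only in the argument, and evaluating the bound does not require them.

*Remark.* Inequality (3) gives $\mathbb E[f(U)]\ge\mathbb E[f(\ln Z+\sum_iG_i)]$ for every nondecreasing $f$ for which the expectations exist. The Weibull and Fréchet bounds are the cases $f(t)=-e^{-\alpha t}/\alpha$. The construction also shows that equality holds in (1) exactly when $p$ is a product distribution (Appendix A).

### 3.2 Clamping

The clamping lemma (Balog et al., Lemma 7) is still needed for the sampler. It too follows by choosing one good state. For $1\le j\le n+1$, let

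$$
U_j(\mathbf x_{<j}):=\max_{x_j,\dots,x_n}\Big\{\phi(\mathbf x)+\sum_{i\ge j}\gamma_i(x_i)\Big\},
\qquad
B_j(\mathbf x_{<j}):=M_\alpha\big(U_j(\mathbf x_{<j})\big)-(n-j+1)m_\alpha,
$$

with $M_\alpha(-\infty):=-\infty$. Thus $B_j$ is the bound (1) for the model with its first $j-1$ coordinates fixed. In particular, $B_1=\mathcal U(\alpha)$ and $B_{n+1}=\phi$.

**Lemma 2 (Clamping).** *For every $\alpha>-1$, $1\le j\le n$ and $\mathbf x_{<j}$,*

$$
\sum_{y\in\mathcal X_j}e^{B_{j+1}(\mathbf x_{<j},y)}\le e^{B_j(\mathbf x_{<j})}.
$$

*Proof.* If $\mathbf x_{<j}$ has probability zero, both sides vanish. Otherwise put $V(y)=U_{j+1}(\mathbf x_{<j},y)$ and $h(y)=M_\alpha(V(y))$, and let $Y$ maximize $h+\gamma_j$. Then

$$
M_\alpha\big(U_j(\mathbf x_{<j})\big)
\ge M_\alpha\big(V(Y)+\gamma_j(Y)\big)
=M_\alpha\big(h(Y)+\gamma_j(Y)\big)
=\ln\sum_ye^{h(y)}+m_\alpha.
$$

For the first equality, condition on $\gamma_j$, which determines $Y$ and is independent of $V$. This gives $\mathbb E[e^{-\alpha V(Y)}\mid\gamma_j]=e^{-\alpha h(Y)}$, or $\mathbb E[V(Y)\mid\gamma_j]=h(Y)$ when $\alpha=0$. The second equality follows from (2). Now subtract $(n-j+1)m_\alpha$ and exponentiate. ∎

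The case $j=1$ says that summing the bounds over the states of a clamped variable is at least as accurate as $\mathcal U(\alpha)$. This is their Corollary 8.

### 3.3 Sequential Sampling

At step $j$, the sampler of Balog et al. selects $x_j=y$ with probability

$$
\exp\big(B_{j+1}(\mathbf x_{<j},y)-B_j(\mathbf x_{<j})\big),
$$

and with the remaining probability it restarts. By Lemma 2 the selection probabilities sum to at most one. Their product over $j$ telescopes, so one pass returns $\mathbf x$ with probability $e^{\phi(\mathbf x)-\mathcal U(\alpha)}$. A pass therefore succeeds with probability $Ze^{-\mathcal U(\alpha)}>0$, and the output has law $p$.

### 3.4 Lower Bounds on the Partition Function

For lower bounds, marginals take the place of conditionals. The argument here is that of Hazan et al. (2013) and Balog et al., written pointwise so that we can reuse it in Section 4.

Let $S\subseteq\{1,\dots,n\}$, and let the $\gamma_S(\mathbf x_S)$ be i.i.d. $\mathrm{Gumbel}(-c)$, with $\gamma_{\{i\}}=\gamma_i$. Any distribution $q$ on $\mathcal X$ satisfies $q(\mathbf x)\le q_S(\mathbf x_S)$, where $q_S$ is its marginal. Hence, for all $\mathbf x$,

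$$
\ln q(\mathbf x)+\gamma_S(\mathbf x_S)\;\le\;G^q_S:=\max_{\mathbf y_S}\{\ln q_S(\mathbf y_S)+\gamma_S(\mathbf y_S)\},
\tag{4}
$$

and $G_S^q\sim\mathrm{Gumbel}(-c)$ by (2). Put

$$
L:=\max_{\mathbf x}\Big\{\phi(\mathbf x)+\frac1n\sum_i\gamma_i(x_i)\Big\}.
$$

**Proposition 3** (Balog et al., Proposition 9 and Corollary 10). *For every $\alpha>-1$ and every $S$,*

$$
\ln Z\ge M_\alpha\Big(\max_{\mathbf x}\{\phi(\mathbf x)+\gamma_S(\mathbf x_S)\}\Big)-m_\alpha
\qquad\text{and}\qquad
\ln Z\ge\mathcal L(\alpha):=\frac1nM_\alpha(nL)-m_\alpha.
$$

*Proof.* With $q=p$, inequality (4) reads $\phi(\mathbf x)+\gamma_S(\mathbf x_S)\le\ln Z+G_S^p$. Maximizing over $\mathbf x$ and applying $M_\alpha$ gives the first claim. Summing over singletons $S$ before maximizing gives $nL\le n\ln Z+\sum_iG^p_{\{i\}}$. The summands are independent, so applying $M_\alpha$ gives the second claim. ∎

## 4. Entropy and Sampling Error

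Let $\mathbf x^{**}$ be the configuration attaining $L$. Write $q$ for its law and $H(q)$ for its entropy. Balog et al. bound $H(q)$ by convex duality, supported by three propositions on the convexity of $\mathcal L(0)$ in $\phi$, its partial derivatives and their continuity. Inequality (4) gives the same bound directly.

**Proposition 4** (Balog et al., Theorem 15 and Proposition 12).

$$
H(q)\ge\frac1n\sum_{i=1}^n\mathbb E\big[\gamma_i(x_i^{**})\big]
\qquad\text{and}\qquad
\ln Z-\mathcal L(0)\ge\mathrm{KL}(q\,\|\,p).
$$

*Proof.* Since (4) holds for all $\mathbf x$ simultaneously, we have $\ln q(\mathbf x^{**})+\gamma_i(x_i^{**})\le G^q_{\{i\}}$. The right side has mean zero, so $\mathbb E[\gamma_i(x_i^{**})]\le H(q)$ for each $i$. Averaging over $i$ proves the first claim. It follows that

$$
\mathcal L(0)=\mathbb E[L]\le\mathbb E[\phi(\mathbf x^{**})]+H(q)=\ln Z-\mathrm{KL}(q\,\|\,p).\qquad∎
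$$

*Remark.* The entropy bound did not use the optimality of $\mathbf x^{**}$. It holds for any random configuration, whatever its dependence on the noise.

## 5. Discussion

The original proof of (1) first expresses powers of sums as expected Weibull minima or Fréchet maxima. It then exchanges an expectation with an extremum by Jensen's inequality, converts back to Gumbel variables to obtain the clamping lemma, and inducts over clamped models. The two signs of $\alpha$ require parallel arguments.

The proof of Theorem 1 still visits the coordinates in order, but it needs only (2) and the chain rule to reach (3). The parameter enters in the last line, where the constant in (1) appears as the exponential average of $n$ independent Gumbel variables. At $\alpha=0$, Hazan and Jaakkola's proof is comparably short. The ancestral argument covers every $\alpha>-1$ at that length, and it gives stochastic domination as well.

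## Appendix A. Tightness of the upper bounds

It is known that $\mathcal U(0)$ is exact for product distributions (see, e.g., Shpakova et al., 2018). The construction in Theorem 1 gives both this and its converse, for every $\alpha$. Nothing in the main text depends on this appendix.

**Proposition 5.** *Fix $\alpha>-1$. Then $\mathcal U(\alpha)=\ln Z$ if and only if $p$ is a product distribution.*

*Proof.* If $Y\ge Y'$ and their finite averages $M_\alpha$ agree, then $Y=Y'$ almost surely. So $\mathcal U(\alpha)=\ln Z$ exactly when the configuration $\mathbf X$ of Theorem 1 attains $U$ almost surely. If $p$ is a product, the maximization defining $U$ separates over coordinates, and $\mathbf X$ attains it.

Conversely, suppose that $\mathcal U(\alpha)=\ln Z$. The configuration $\mathbf x^*$ attaining $U$ is almost surely unique, because the perturbed values of two distinct configurations of finite potential differ by a variable with a density. The hypothesis does not depend on the order of the coordinates, so the construction yields $\mathbf X=\mathbf x^*$ almost surely in every order. Putting coordinate $i$ first shows that $x_i^*$ is almost surely a function of $\gamma_i$ alone. Hence the coordinates of $\mathbf x^*$ are independent.

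It remains to check that $\mathbf X\sim p$. Condition on $\gamma_1,\dots,\gamma_{i-1}$ and write $r=p(\cdot\mid\mathbf X_{<i})$. Over the support of $r$, the state $X_i$ minimizes $e^{-\gamma_i(y)-c}/r(y)$. These are independent exponential variables with rates $r(y)$ summing to one. So $X_i=y$ with conditional probability $\int_0^\infty r(y)e^{-t}\,dt=r(y)$, and the chain rule gives $\mathbf X\sim p$. Thus $p$ is the law of $\mathbf x^*$, which is a product. ∎
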